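# The Capacity of Local Expert Referral: A Max-Flow Min-Cut Theorem for Separated Clients and Small Directories

Claude

*Autonomous unpublished manuscript*

## Abstract

In local expert referral, a query walks through a decentralized federated network in search of the client best suited to answer it. Every hop uses a link, so the network limits the rate at which queries can be served. We determine this rate, up to a factor $m^{o(1)}$, on every network of $m$ clients with arbitrary link capacities.

The result is minimax over roughly balanced, separated populations in dimension at least $\log^4m$, with a noise parameter $\alpha\in(0,1)$. It covers adaptive protocols in which each client's state is built from the data of $m^{o(1)}$ clients, selected by an individually checkable rule. The rate is given by a cut condition: a group holding a fraction $f$ of the routing directory must be able to admit a fraction $f^{1-\alpha}$ of all queries.

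A tiered protocol meets all cut bounds at once. With exact local scores and predictors, it also attains the centralized Bayes risk up to its probability of missing the source client. On a $k$-dimensional grid the optimal rate is $m^{1-\max\{\alpha,1/k\}+o(1)}$, whereas referral based only on neighbors' data has rate $O(1)$.

## 1 Introduction

Clients in federated learning (FL) hold different data and acquire different expertise. A server can exploit this by scoring all clients and sending each query to the best match, as `FedDRM` does (Z. Wang et al., 2026). Ma, Wang and Zhang (2026) remove the server. In their setting, *local expert referral*, a query moves along the edges of a fixed graph and is answered by the clients it visits. Their method, `EdgeDRM`, climbs learned density ratios between neighbors. Its guarantee assumes that every suboptimal client has a better neighbor, and it concerns compatibility rather than prediction error.

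A referral system serves many queries at once. In a hospital network, a route that suits one patient is of little use if every patient needs the same transfer. Ma, Wang and Zhang observe such concentration experimentally and argue for tiered referral. The difficulty is that a query is noisy and carries no address. It must be shown to several parts of the network before its expert is found, and these unsuccessful visits consume capacity. We therefore ask: *how many queries can a given network refer with the accuracy of a centralized router, and which property of the network decides this?*

Earlier theory answers two special cases. When destinations are known, the achievable rate is governed by the sparsest cut (Leighton and Rao, 1999). When memory accesses all cost the same, hashing bounds govern the number of probes (Panigrahy et al., 2010; Andoni et al., 2017). Referral combines an unknown destination with a constrained network. Appendix A gives a fuller comparison.

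Two obstacles arise. A lower bound must constrain every cut, although the protocol chooses where to store information and adapts its route to what it reads. An upper bound must respect every cut with one placement, although the query distribution can create hot spots. Our contributions are as follows.

- **A protocol for every network.** Under a separation assumption, tiered referral sustains a rate given by an explicit cut ratio. It needs no ascent condition and no relation between the graph and the client distributions (Theorem 1).
- **A visit inequality.** In a Gaussian density-ratio model, every successful protocol with small, individually checkable directories has a large client set $S$ with the following property. Each $A\subseteq S$ is visited with probability at least $m^{-o(1)}(|A|/m)^{1-\alpha}$ (Theorem 2).
- **A max-flow min-cut theorem.** For this class of protocols, the cut ratio is the minimax rate up to $m^{o(1)}$ (Theorem 3). The same argument determines the optimal expected number of hops on every graph.
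- **A critical dimension.** On grids of dimension $k\le1/\alpha$, referral sustains the rate of a router that is told the destination, up to $m^{o(1)}$. Above this dimension, protocols in the class lose a polynomial factor.

## 2 Problem setting, distributional models, and objective

**Problem setting.** The clients $V=[m]$ form a connected graph $G=(V,E)$ with capacities $c_e>0$. Write $c(\partial A)$ for the total capacity between $A$ and $V\setminus A$, and put $h=\log m$.

As in the theory of Ma, Wang and Zhang, the encoder is fixed, and we identify a query with its representation $Z\in\mathbb R^d$. A source client $C$ is drawn with probabilities $\rho_i$, and then $(Z,Y)\sim P_C$. The query arrives at an independent, uniformly random entry client.

**Distributional models.** Each client holds an *anchor* $a_i\in\mathbb R^d$, such as a rescaled mean representation. If anchors are estimated, we condition on them. Fix $\alpha\in(0,1)$.

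**Assumption 1 (Separation).** There are $R,\Delta>0$ with $2R^2\le\alpha\Delta^2$ such that:

1. $\Pr(\|Z-a_C\|>R)\le\delta$;
2. each anchor has at most $\kappa$ anchors, itself included, at distance less than $\Delta$;
3. $0<\rho_i\le\kappa/m$ for all $i$.

No parametric form is required. Our lower bounds use the *Gaussian random-effects model*
$$
a_i\overset{\rm iid}{\sim}N(0,I_d),\qquad \rho_i=1/m,\qquad P_i^Z=N\big((1-\alpha)a_i,\ \alpha(1-\alpha)I_d\big).\tag{1}
$$
This is a correctly specified density-ratio model, and $\alpha$ is the within-client share of the total variance. In high dimension it satisfies Assumption 1 with parameter $\alpha+o(1)$ (Appendix B.3). The assumption thus accommodates any fixed positive signal-to-noise ratio.

**Protocols.** Let $\mathsf x_i$ denote the data of client $i$: its anchor, its local model, and held-out samples from $P_i$. The network, the parameters $\rho,R,\Delta,\kappa$, and a source of data-independent randomness are public.

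**Definition 1.** A protocol has *directory size* $M$ if the following hold for every value of the public randomness.

- Training gives each client $v$ a directory $D_v\subseteq V$ with $v\in D_v$ and $|D_v|\le M$. The state of $v$ is a function of $D_v$ and $\mathsf x_{D_v}$.
- Selection is *individually checkable*. That is, there are $\{0,1\}$-valued tests with
$$
\mathbf 1\{D_v=D\}=\prod_{j\in V}\chi_{v,D,j}(\mathsf x_D,\mathsf x_j).\tag{2}
$$
- A route is a finite walk from the entry. Each move, and the decision to stop, may depend arbitrarily on $Z$, public information, fresh coins, and all states visited so far.

Condition (2) says that each client can tell, from its own data and the listed data, whether it objects to a proposed directory. It holds for fixed neighbor lists, hash buckets, nearest-neighbor lists, and other sequential selection rules (Appendix B.1, Step 5).

**Objective.** Given the outcome of training, let $t_e$ be the expected number of times a query crosses $e$. A protocol *sustains rate $r$ with error $\varepsilon$* on a population if:

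- from every entry, the route misses $C$ with probability at most $\varepsilon$, over training and the query;
- with probability at least $1-m^{-2}$ over training, $rt_e\le c_e$ for every edge $e$.

Visiting the source is necessary for prediction in the worst case. In model (1), let $Y=y_C$, where the $y_i$ are independent fair bits kept private by their owners. A route that misses $C$ predicts at chance.

Our results are stated in terms of
$$
\phi_S(A)=\Big(\frac{|A\cap S|}{m}\Big)^{1-\alpha}+\frac{|A|}{m},\qquad
\Phi(\theta)=\max_{|S|\ge\theta m}\ \min_{0<|A|\le m/2}\frac{c(\partial A)}{\phi_S(A)}.\tag{3}
$$
Here $S$ is the set of clients that host the directory. The first term of $\phi_S$ is search traffic, and the second is traffic that starts or ends in $A$. For $S=V$, the ratio interpolates, up to a factor two, between the sparsest cut at $\alpha=0$ and the minimum cut at $\alpha=1$.

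## 3 Decentralized Training and Tiered Referral

### 3.1 Training

Fix $\theta\in[m^{-1/2},1]$ and a set $S$ attaining $\Phi(\theta)$. Put
$$
J=\lceil h^{1/3}\rceil,\quad B=\lfloor |S|^{1/J}\rfloor,\quad N=B^J,\quad \beta^2=\frac{4\log B}{\Delta^2},
$$
$$
\ell=\big\lceil e^{2h^{3/8}}B^\alpha\big\rceil,\quad M_0=\Big\lceil \frac{e^{h^{0.7}}\kappa m}{N}\Big\rceil,\quad \eta=\frac{m}{h^2\kappa NM_0}.
$$

**Stage I: tiers.** We use the following theorem.

**Fact 1 (Räcke, 2002).** Every connected capacitated graph has a laminar family $\mathcal F$ of proper nonempty vertex sets, and a random path $\Pi_{uv}$ for each pair $u,v$, with the following property. For any demands, routing along these paths puts expected load at most
$$
O(h^3)\,c_e\max_{A\in\mathcal F}\frac{\operatorname{dem}(A)}{c(\partial A)}
$$
on each edge $e$. Here $\operatorname{dem}(A)$ is the total demand with exactly one endpoint in $A$.

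Order $V$ so that every member of $\mathcal F$ is an interval. Choose $N$ *hosts* in $S$ and label them, in this order, by the strings of $[B]^J$ in lexicographic order. A *tier-$j$ block* consists of the hosts sharing a prefix of length $j$. The blocks form a $B$-ary tree.

**Stage II: registration.** Each tier $j\in[J]$ has an independent public codebook $(T_{jk},g_{jk},\xi_{jk})_{k\ge1}$. The $T_{jk}$ are the arrival times of a unit-rate Poisson process. The marks $g_{jk}\sim N(0,I_d)$ and the uniform digits $\xi_{jk}\in[B]$ are independent. The score of codeword $k$ at a point $z$ is
$$
\beta\langle g_{jk},z\rangle-\log T_{jk}.
$$
The $j$th digit of the *address* of client $i$ is the digit of the best tier-$j$ codeword at $a_i$. Client $i$ sends $(i,a_i)$ to the host with that address. A host keeps up to $M_0$ registrations, preferring larger $\rho_i$ and breaking ties by index.

A point $z$ *calls* a block if each digit of its prefix belongs to one of the $\ell$ best codewords at $z$ in the corresponding tier. It calls client $i$ if it calls the address of $i$ and $\|z-a_i\|\le R$.

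**Stage III: closing hot spots.** Draw clients independently from $\rho$ using public randomness. Each draw supplies a fresh held-out representation, which we call a *pilot*.

- Close a tier-$j$ block if one of the first $n_j=\lfloor\eta(B/\ell)^j\rfloor$ pilots calls it.
- Close a client if one of the first $n_*=\lfloor\eta(1-\alpha)m/\kappa\rfloor$ pilots calls it.

Everything else, including the root block, is *open*. A host stores the status of its kept clients and of the $J$ nonroot blocks containing it.

### 3.2 Referral and prediction

> **Algorithm 1: Tiered referral.** Each move between successive waypoints $u,v$ uses a fresh copy of $\Pi_{uv}$.
>
> 1. Start at the entry, set $\mathcal V=\varnothing$, and explore the root block.
> 2. To explore a block, take its called children in increasing order. For each child, move to a uniformly random host in it and read the child's status.
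>    - If it is closed, skip it.
>    - If it is open and of tier less than $J$, explore it.
>    - If it is open and of tier $J$, add its kept, open, called clients to $\mathcal V$.
> 3. Visit the clients of $\mathcal V$ in increasing order.

Let $f_i(z)$ be the class-probability vector of client $i$, and let $\varphi_i$ be the density of $P_i^Z$ relative to a common baseline. We predict the largest coordinate of
$$
f_{\rm mix}(z)\ \propto\ \sum_{i\in\mathcal V}\rho_i\varphi_i(z)f_i(z),\tag{4}
$$
and predict arbitrarily if the sum vanishes. These are the history weights of `EdgeDRM`, restricted to $\mathcal V$. Each term is computed by its owner, so prediction heads are never shared.

## 4 Theoretical Results

Throughout, $m$ exceeds a constant depending only on $\alpha$. Proofs are in Appendix B.

### 4.1 What rate can referral sustain?

**Theorem 1.** Let $\Lambda=\exp(h^{3/4})$. For every network, every dimension and every $\theta\in[m^{-1/2},1]$, tiered referral has directory size at most $\Lambda\kappa/\theta$. On every population satisfying Assumption 1, it sustains rate
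$$
r=\frac{\theta\,\Phi(\theta)}{\kappa^3\Lambda}
$$
with error $\delta+1/h$. More precisely, $\Pr(C\notin\mathcal V)\le\delta+1/h$. If the $f_i$ and $\varphi_i$ are exact, the classification error of (4) exceeds that of the centralized Bayes classifier by at most $\delta+1/h$.

There is also a guarantee for arbitrary fitted scores. Whenever the global maximizer is $C$ and $C\in\mathcal V$, the maximizer over $\mathcal V$ is $C$ as well. So referral loses at most $\delta+1/h$ in source-identification accuracy against any centralized router that maximizes client scores.

### 4.2 How much traffic is unavoidable?

For $M\le m$, write $\Lambda_M=\exp\{O(\sqrt{h\log(Mh)})\}$, with an absolute implied constant, and $\theta_M=1/(24Mh)$. If $M=m^{o(1)}$, then $\Lambda_M$ and $1/\theta_M$ are $m^{o(1)}$.

**Theorem 2 (Visit inequality).** In model (1), suppose a protocol of directory size $M$ visits the source with probability at least $3/4$. Then there is a deterministic set $S$ with $|S|\ge\theta_Mm$ such that
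$$
\Pr(\text{the route meets }A)\ \ge\ \Lambda_M^{-1}\Big(\frac{|A\cap S|}{m}\Big)^{1-\alpha}\qquad\text{for all }A\subseteq V.
$$

The inequality does not involve the graph. In the hospital analogy, a region containing a fraction $f$ of the hospitals, all in $S$, is the right destination for a fraction $f$ of the patients. It must nevertheless see a fraction $f^{1-\alpha}$ of them, up to the factor $\Lambda_M$.

**Theorem 3 (Max-flow min-cut).** Let $d\ge h^4$. Suppose a protocol of directory size $M$ sustains rate $r$ with error $1/5$ on all populations satisfying Assumption 1 with $\kappa=1$ and $\delta=1/m$. Then
$$
r\le\Lambda_M\,\Phi(\theta_M).\tag{5}
$$
Consequently, for any sequence of networks, any $\kappa=m^{o(1)}$ and any $\delta\in[1/m,1/10]$, the following are equivalent.

1. Protocols of directory size $m^{o(1)}$ sustain rate $r_m m^{-o(1)}$ with error $1/5$ on all populations satisfying Assumption 1.
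2. There are sets $S$ of size $m^{1-o(1)}$ such that $c(\partial A)\ge r_m m^{-o(1)}\phi_S(A)$ uniformly over $|A|\le m/2$.

### 4.3 How many hops are needed?

Let $L(\theta)$ be the minimum of $\sum_ec_e$ over all capacities $c\ge0$ on $G$ for which $\Phi(\theta)\ge1$. For each fixed $S$, this is a linear program.

**Corollary 1.** Replace the rate requirement by the requirement that, with probability at least $1-m^{-2}$ over training, the expected number of hops is at most $L$. Under the conditions of Theorem 1, $L=\kappa^3\Lambda L(\theta)/\theta$ is achievable. Under those of Theorem 3, $L\ge L(\theta_M)/\Lambda_M$ is necessary.

It is essential that directories depend on the data.

**Proposition 1.** Let $G$ have maximum degree $b$, and let $D_v$ consist of $v$ and its neighbors. In model (1), a protocol that visits the source with probability at least $3/4$ makes at least $\lfloor m/(4b+4)\rfloor$ hops with probability at least $1/2$.

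This covers `EdgeDRM` with exact edge comparisons, and every other way of using those comparisons. On bounded-degree networks with unit capacities, the total capacity is $O(m)$, so such protocols have rate $O(1)$.

## 5 Consequences for Common Topologies

Table 1 evaluates (3) for unit capacities, in the regime of Theorem 3. The last column is the sparsest-cut rate of a router that is told the source.

*Table 1: Sustainable rates, up to factors $m^{o(1)}$.*

| Network | Optimal referral | Source known |
|---|---|---|
| Path or cycle | $1$ | $1$ |
| Grid of fixed dimension $k$ | $m^{1-\max\{\alpha,1/k\}}$ | $m^{1-1/k}$ |
| Bounded-degree expander | $m^{1-\alpha}$ | $m$ |
| Complete graph | $m^{2-\alpha}$ | $m^2$ |
| $n\ge2$ equal cliques, with one gateway each, joined by a bounded-degree expander | $n^{1-\alpha}$ | $n$ |

**Grids.** When $k\le1/\alpha$, the bottleneck is a bisection, which a constant fraction of the queries must cross anyway. Searching then costs only a subpolynomial factor. When $k>1/\alpha$, the bottleneck moves to individual hosts.

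**Regional networks.** In the last row the bottleneck is a whole region. Thus degrees and bisections alone do not determine the rate.

## 6 Conclusion and Limitations

For separated clients and small checkable directories, one cut condition determines how many queries a network can refer and how far they must travel. The data enter through the exponent $1-\alpha$, and a tiered organization is optimal up to $m^{o(1)}$ on every network.

The lower bounds do not cover states that aggregate the data of many clients, and the bounds need not match for directories of polynomial size. We count link crossings at inference. We do not charge for training traffic, local computation, or the public codebooks and routing tables. The subpolynomial factors are large, so the results describe scaling and make no performance claim for small federations.

## Appendix A Related Work

**Federated routing.** `FedDRM` supplies the centralized benchmark. The referral setting, the history weights and the question of traffic across tiers come from Ma, Wang and Zhang (2026). They study traffic experimentally.

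**Hashing and its limits.** The exponent $\alpha$ itself is known. On random instances, $m^{\alpha+o(1)}$ is the near-linear-space query time of Andoni et al. (2017), who prove it optimal for list-of-points data structures. Storing a point once and probing many buckets goes back to Panigrahy (2006). Panigrahy et al. (2010) derive cell-probe bounds from small-set expansion, including bounds for dynamic structures of low contention. These are the closest antecedents of Theorem 2. They bound the number of probes or updates, whereas a cut theorem needs the visit probability of every set of locations.

**Search on networks.** Bahmani et al. (2012) and S. Wang et al. (2026) place similar items together to reduce the number of machines contacted. Guimerà et al. (2002) study congestion under local search. Laarhoven (2018), Daliri et al. (2026) and Lu (2026) analyze graphs built from the data for navigation. Here the graph and its capacities are given. We know of no earlier characterization of the throughput of noisy search on general networks.

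**Techniques.** The codebook is the Poisson functional representation of Li and El Gamal (2018). Lemma 1 combines the Johnson-bound variance identity with the posterior process used in stochastic localization (Eldan, 2013). The pilots form an ε-net (Haussler and Welzl, 1987). Step 2 of Appendix B.2 is a counting argument in the style of Clarkson and Shor (1989).

## Appendix B Proofs and Additional Theory

We use two further published results.

**Fact 2 (Li and Anantharam, 2021, Section VII and Lemma 3).** Let $(T_k,g_k)$ be a unit-rate Poisson process with independent marks of law $\nu$. For $P\ll\nu$, rank the points by increasing $T_k/\frac{dP}{d\nu}(g_k)$. The mark $U$ of the first point has law $P$. Given $U$, this point lies outside the first $\ell$ points of the ranking for $Q\ll\nu$ with probability at most $\ell^{-1}\frac{dP}{dQ}(U)$.

**Fact 3 (Nelson, 1973).** Let $a,a'$ be jointly Gaussian standard vectors with cross-covariance $\sigma I$. For $q>1$ and bounded $\psi$,
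$$
\big\|\mathbb E[\psi(a')\mid a]\big\|_q\le\|\psi(a')\|_{1+\sigma^2(q-1)}.
$$

### B.1 Proof of Theorem 1

Write $\lesssim$ for inequality up to a factor $\exp\{O(h^{17/24})\}$, with constants depending only on $\alpha$. For large $m$, such a factor is at most $\Lambda$. Note that $2\le B\le e^{h^{2/3}}$ and $2^{-J}\theta m\le N\le m$.

For weights $w_i\ge0$ with sum $w>0$, and any point $z$,
$$
\sum_iw_i\|a_i-z\|^2\ \ge\ \frac1{2w}\sum_{i,k}w_iw_k\|a_i-a_k\|^2\ \ge\ \frac{\Delta^2}2\Big(w-\max_i\sum_{k:\|a_k-a_i\|<\Delta}w_k\Big).\tag{6}
$$
Taking $w_i=\mathbf 1\{\|a_i-z\|\le R\}$ gives $\alpha w\ge w-\kappa$. Hence any point calls at most $\kappa/(1-\alpha)$ clients.

**Lemma 1.** Let $p_i(t)$ be the posterior probability that $C=i$, given an observation of law $N(ta_C,tI)$. For $\lambda\in(0,1)$,
$$
F(t):=\mathbb E\,p_C(t)^{-\lambda}\le\kappa^\lambda+m^\lambda e^{-\lambda(1-\lambda)\Delta^2t/4}.
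$$

*Proof.* Realize the observations as a Brownian motion with drift $a_C$. The posterior then satisfies $dp_i=p_i\langle a_i-\bar a,dW\rangle$, where $\bar a=\sum_ip_ia_i$ and $W$ is the innovation Brownian motion.

We have $F=\mathbb E\sum_ip_i^{1-\lambda}$. In Itô's formula for this sum, the stochastic integrals have bounded integrands. Therefore
$$
F'(t)=-\frac{\lambda(1-\lambda)}2\,\mathbb E\sum_ip_i^{1-\lambda}\|a_i-\bar a\|^2.
$$
Apply (6) with $w_i=p_i^{1-\lambda}$. By Hölder's inequality, any $\kappa$ or fewer of these weights sum to at most $\kappa^\lambda$. Thus
$$
F'\le-\frac{\lambda(1-\lambda)\Delta^2}{4}\,(F-\kappa^\lambda).
$$
Also $F(0)\le m^\lambda$, and Grönwall's inequality finishes the proof. ∎

**Step 1: The query calls the source's address.** Take $\nu=N(0,I)$. Ranking codewords by their score at $z$ is then the ranking of Fact 2 for $N(\beta z,I)$.

Fix $a,z$ with $\|a-z\|\le R$, and let $P=N(\beta a,I)$ and $Q=N(\beta z,I)$. Under $P$, the variable $\log(dP/dQ)$ has law $N(\mu,2\mu)$, where
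$$
\mu=\beta^2\|a-z\|^2/2\le\alpha\log B\le h^{2/3}.
$$
It exceeds $\alpha\log B+h^{3/8}$ with probability at most $e^{-h^{1/12}/4}$. By Fact 2 and a union bound over tiers, $z$ fails to call the address assigned to $a$ with probability at most
$$
J\big(e^{-h^{1/12}/4}+e^{-h^{3/8}}\big)=o(1/h).
$$

**Step 2: The source's registration is kept.** Let $n$ count the clients $i$ with $\rho_i\ge\rho_C$ that share the address of $C$. The registration is kept if $n\le M_0$.

For $I\subseteq[J]$, let $n_I$ count the clients with $\rho_i\ge\rho_C$ that share the best codeword of $C$ in every tier of $I$. Distinct codewords have equal digits with probability $1/B$. So the mean $\bar n$ of $n$ over the digits satisfies
$$
\bar n\le\sum_{I\subseteq[J]}B^{|I|-J}n_I.
$$

Let $U_I$ collect the marks of the best codewords of $C$ in the tiers of $I$. Let $\psi_i$ be the density of $N(\beta a_i,I_d)^{\otimes|I|}$, which is the law of the corresponding marks for client $i$. Sharing codewords implies sharing marks. Hence, given $C=k$ and $U_I=u$, client $i$ shares them with probability at most $\psi_i(u)/\psi_k(u)$. It follows that
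$$
\mathbb E[n_I\mid C=k,U_I=u]\le\sum_i\frac{\rho_i\psi_i(u)}{\rho_k\psi_k(u)}=\frac1{\Pr(C=k\mid U_I=u)}.
$$

The sum of these marks, multiplied by $\beta$, is sufficient for $C$. It has law $N(ta_C,tI_d)$ with $t=|I|\beta^2$. Jensen's inequality and Lemma 1 give
$$
\mathbb E\,n_I^\lambda\le\kappa^\lambda+m^\lambda B^{-\lambda(1-\lambda)|I|}.
$$
Since $x\mapsto x^\lambda$ is subadditive,
$$
\mathbb E\,\bar n^\lambda\le\sum_I\Big(\kappa^\lambda+(m/N)^\lambda B^{\lambda^2|I|}\Big)\le2^{J+1}m^{\lambda^2}(\kappa m/N)^\lambda.
$$

Take $\lambda=h^{-1/3}$. By Markov's inequality, $\bar n\le e^{O(h^{2/3})}\kappa m/N$ except with probability $h^{-2}$. A second application gives $n\le h^2\bar n$ except with probability $h^{-2}$. So $\Pr(n>M_0)\le2h^{-2}$ for large $m$.

**Step 3: Closing loses few sources and removes hot spots.** A pilot calls at most $\ell^j$ tier-$j$ blocks. Hence at most a fraction $\eta$ of the blocks in each tier are closed. The clients kept in these blocks have total prior mass at most $\eta NM_0\kappa/m=h^{-2}$ per tier. Likewise, at most $\eta m$ clients are closed, and their mass is at most $\eta\kappa\le h^{-2}$.

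If $C$ is called, kept and open, and all blocks above its host are open, then $C\in\mathcal V$. Together with Steps 1 and 2, this gives
$$
\Pr(C\notin\mathcal V)\le\delta+o(1/h)+(J+3)h^{-2}\le\delta+1/h.
$$
The set $\mathcal V$ does not depend on the entry.

Now fix the codebooks. Consider a block or client tested against $n$ pilots and called with probability $p>8h/(n+1)$. Then $n\ge1$, and it stays open with probability at most $e^{-pn}\le m^{-4}$. There are at most $3m$ blocks and clients. Moreover, $1/\eta\lesssim\kappa^2$ and $\ell^j\lesssim B^{\alpha j}$.

Hence there is $\Gamma$ with $1\le\Gamma\lesssim\kappa^3$ such that, with probability at least $1-m^{-2}$,
$$
\begin{aligned}
&\text{each open tier-}j\text{ block is called with probability at most }\Gamma B^{-j(1-\alpha)},\\
&\text{each open client is called with probability at most }\Gamma/m.
\end{aligned}\tag{7}
$$

**Step 4: Every cut is respected.** Fix a training outcome satisfying (7). The waypoints are the entry, the hosts drawn during exploration, and the members of $\mathcal V$.

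Let $A$ be an interval containing $fN$ hosts, with $f>0$. Let $j^*$ be the largest $j\in\{0,\dots,J\}$ with $B^{-j}\ge f$. Then $B^{-j^*}\le Bf$.

A host is drawn for a block only if its parent is open and called. For $1\le j\le j^*$, the expected number of tier-$j$ waypoints in $A$ is therefore at most
$$
\Gamma B^{-(j-1)(1-\alpha)}\cdot fB^j\le\Gamma Bf^{1-\alpha}.
$$
A waypoint of a deeper tier lies in an open, called block of tier $j^*$. At most two blocks of that tier meet $A$. So such a waypoint lies in $A$ with probability at most $2\Gamma Bf^{1-\alpha}$. If $f=0$, no exploration waypoint lies in $A$.

The entry and $\mathcal V$ contribute at most $(1+\Gamma)|A|/m$. Since $f\le2^J|A\cap S|/(\theta m)$,
$$
\Pr(\text{some waypoint lies in }A)\lesssim\kappa^3\theta^{-1}\phi_S(A).\tag{8}
$$
The complement of an interval is a union of two intervals, so (8) holds for it too.

Next we bound the number of waypoint moves across the boundary of an interval $A$. Call a block *straddling* unless it lies entirely before, inside, or after $A$. There are at most two straddling blocks per tier. Delete their waypoints, which removes at most $4J$ crossings. By the depth-first order, the remaining exploration waypoints lie first before, then inside, then after $A$. The same holds for $\mathcal V$. Counting also the move into each of these two runs, there are at most $4J+6$ crossings in all.

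A crossing requires a waypoint on the smaller side. Let the demand from $u$ to $v$ be the expected number of waypoint moves from $u$ to $v$. Then (8) and the choice of $S$ give
$$
\operatorname{dem}(A)\lesssim\frac{\kappa^3\,c(\partial A)}{\theta\,\Phi(\theta)}\qquad\text{for all }A\in\mathcal F.
$$
Fact 1 now yields $t_e\lesssim\kappa^3c_e/(\theta\Phi(\theta))$, which is the claimed rate.

**Step 5: The directories are small and checkable.** Call a selection rule *sequential* if it starts from $v$ and makes a sequence of picks. Each pick takes the best eligible client, if there is one. A client's eligibility and priority may depend only on its identity, its own data, and the earlier picks with their data. Ties are broken by index.

A sequential rule satisfies (2), with the test that running the rule on $D\cup\{j\}$ returns $D$. Indeed, if the run on $V$ returns $D$, then so does the run on any superset of $D$. Conversely, suppose all tests pass but the runs on $V$ and $D$ differ. At their first difference, the run on $V$ picks some $j\notin D$. The run on $D\cup\{j\}$ then also picks $j$, a contradiction.

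A host in our protocol picks its kept clients. Then, for each closed status it stores, it picks the owner of the first pilot responsible. This rule is sequential, and the picked data determine the host's state. The directory has size at most $1+2M_0+J\lesssim\kappa/\theta$.

**Step 6: Prediction.** Let $s_i=\Pr(C=i\mid Z)$, which is proportional to $\rho_i\varphi_i(Z)$. The Bayes classifier takes the largest coordinate of $\sum_is_if_i$, and (4) takes that of $\sum_{i\in\mathcal V}s_if_i$.

Given $Z$, the set $\mathcal V$ is independent of $(C,Y)$. So the conditional excess error is at most $\sum_{i\notin\mathcal V}s_i$. Its expectation is $\Pr(C\notin\mathcal V)$. ∎

### B.2 Proof of Theorem 2

**Step 1: A route that ignores the source.** Draw a population $\mathsf x'$ from (1), so that the clients' data are i.i.d. Independently draw a uniform $C$ and fresh client data $\mathsf x^*$ with anchor $a^*$. Let the real population $\mathsf x$ be $\mathsf x'$ with coordinate $C$ replaced by $\mathsf x^*$, and draw $Z$ from the new client. Then $(\mathsf x,C,Z)$ has the correct law.

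Let $\mathcal G$ be generated by $\mathsf x'$, the public randomness, the entry and the query's coins. The triple $(C,\mathsf x^*,Z)$ is independent of $\mathcal G$.

Let $H$ consist of $C$ and all clients whose states differ under $\mathsf x$ and $\mathsf x'$. Let $v_0,\dots,v_n$ be the route of $Z$ under $\mathsf x'$. Let $\tau$ be the first index with $v_\tau\in H$, or $n$ if there is none. The real route begins with $v_0,\dots,v_\tau$. If no $v_k$ lies in $H$, the two routes coincide and miss $C$. Thus $\Pr(v_\tau\in H)\ge3/4$.

The index $\tau$ depends on the source, so we replace it by a conditional quantile. Let $\bar\tau$ be the largest $k$ with $\Pr(\tau\ge k\mid\mathcal G,Z)\ge1/8$. Define
$$
W=\{v_0,\dots,v_{\bar\tau}\},\qquad p(A)=\Pr(W\cap A\ne\varnothing\mid\mathcal G).
$$
The set $W$ is determined by $(\mathcal G,Z)$. Given these, $\tau>\bar\tau$ has probability less than $1/8$, and $\tau\ge\bar\tau$ has probability at least $1/8$. Therefore
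$$
\Pr(W\cap H\ne\varnothing)\ge\tfrac58,\qquad \Pr(\text{the real route meets }A)\ge\tfrac18\,\mathbb E\,p(A).\tag{9}
$$

**Step 2: No client is likely to be affected.** Fix the public randomness. For a client $v$ and a candidate directory $D$, put
$$
w_{v,D}=\sum_{j\notin D}\Pr\big(\chi_{v,D,j}(\mathsf x'_D,\mathsf x^*)=0\ \big|\ \mathsf x'_D\big).
$$
By (2) and independence, $\Pr(D_v(\mathsf x')=D\mid\mathsf x'_D)\le e^{-w_{v,D}}$. There are at most $m^M$ pairs $(v,D)$. So, except with probability $1/m$, every directory selected under $\mathsf x'$ has $w_{v,D}\le(M+1)h$.

If $C\notin D_v(\mathsf x')$ and the new data pass their test, then $v\notin H$. With $K=3Mh$, it follows that
$$
\Pr(v\in H\mid\mathcal G)\le K/m\quad\text{for all }v,\tag{10}
$$
except on a $\mathcal G$-event of probability $1/m$. In particular $\mathbb E|H|\le2K$, and $\Pr(|H|>16K)\le1/8$.

**Step 3: Remove the sets that are visited too rarely.** For $q>1$, put
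$$
\gamma=1-\alpha+\alpha/q,\qquad \epsilon=(128K)^{-q}.
$$
Given $\mathcal G$, start from $V$. While the remaining clients contain a nonempty set $A$ with $p(A)<\epsilon(|A|/m)^\gamma$, remove the first such set in a fixed order. This produces disjoint sets $A_1,A_2,\dots$ and a remainder $S_{\mathcal G}$ such that
$$
p(A)\ge\epsilon(|A|/m)^\gamma\ \text{ for all }A\subseteq S_{\mathcal G},\qquad \sum_kp(A_k)^{1/\gamma}\le\epsilon^{1/\gamma}\le\epsilon.\tag{11}
$$

**Step 4: The remainder is large.** Let $F_k=\Pr(W\cap A_k\ne\varnothing\mid\mathcal G,a^*)$. The vectors $a^*$ and $Z/\sqrt{1-\alpha}$ are standard Gaussian with squared correlation $1-\alpha$. Since $1+(1-\alpha)(q-1)=\gamma q$, Fact 3 gives
$$
\mathbb E[F_k^q\mid\mathcal G]\le p(A_k)^{1/\gamma}.
$$
Summing over $k$ and using (11),
$$
\mathbb E\big[\max_kF_k\mid\mathcal G\big]\le\epsilon^{1/q}=\frac1{128K}.
$$

Given $(\mathcal G,C,\mathsf x^*)$, the set $H$ is fixed, and the law of $Z$ depends only on $a^*$. Each client of $H\setminus S_{\mathcal G}$ then lies in $W$ with probability at most $\max_kF_k$. A union bound gives
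$$
\Pr\big(|H|\le16K,\ W\cap H\not\subseteq S_{\mathcal G}\big)\le\tfrac18.
$$
Combining this with (9) and Step 2,
$$
\frac38\le\Pr(H\cap S_{\mathcal G}\ne\varnothing)\le\frac1m+\frac Km\,\mathbb E|S_{\mathcal G}|.
$$
Hence $\mathbb E|S_{\mathcal G}|\ge m/(4K)=2\theta_Mm$ for $m\ge8$.

**Step 5: Pass to a deterministic set.** Let $S=\{v:\Pr(v\in S_{\mathcal G})\ge\theta_M\}$. Since $\mathbb E|S_{\mathcal G}|\le|S|+\theta_Mm$, we have $|S|\ge\theta_Mm$.

For nonempty $A\subseteq S$, monotonicity of $p$, (11) and $\gamma\le1$ give
$$
p(A)\ge p(A\cap S_{\mathcal G})\ge\epsilon\,\frac{|A\cap S_{\mathcal G}|}{|A|}\Big(\frac{|A|}m\Big)^\gamma.
$$
Take expectations and use (9). The real route meets $A$ with probability at least
$$
\tfrac18\,\epsilon\,\theta_M\,e^{-h/q}\,(|A|/m)^{1-\alpha}.
$$
With $q=1+\sqrt{h/\log K}$, the prefactor is at least $\Lambda_M^{-1}$. For a general set $A$, apply this bound to $A\cap S$. ∎

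### B.3 Proofs of Theorem 3, Corollary 1 and Proposition 1

**Step 1: The Gaussian population is admissible.** Use model (1) with parameter $\alpha'=\alpha(1-1/h)$. Set
$$
\Delta^2=2d\Big(1-\frac1{2h}\Big),\qquad R^2=\frac{\alpha\Delta^2}{2}\ge\alpha'd\Big(1+\frac1{2h}\Big).
$$
The variables $\|a_i-a_k\|^2/2$, for $i\ne k$, and $\|Z-a_C\|^2/\alpha'$ have law $\chi^2_d$. Each deviates from $d$ by more than $d/(2h)$ with probability $e^{-\Omega(d/h^2)}\le e^{-\Omega(h^2)}$.

By a union bound and Markov's inequality, Assumption 1 holds with $\kappa=1$ and $\delta=1/m$, except with probability $m^{-2}$. So from each entry the protocol visits the source with probability at least $3/4$. Theorem 2 supplies a set $S$. Replacing $\alpha'$ by $\alpha$ in its conclusion costs a factor of at most $e$.

**Step 2: Visits force crossings.** For $0<|A|\le m/2$, let $\pi(A)$ be the probability that the route meets both $A$ and its complement.

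From an entry in $A$, the route visits a source outside $A$ with probability at least $3/4-1/2$. So $\pi(A)\ge|A|/(4m)$. A route that meets $A$ either starts there or crosses its boundary, so it meets $A$ with probability at most $\pi(A)+|A|/m\le5\pi(A)$. After enlarging the constant in $\Lambda_M$, we obtain $\pi(A)\ge2\phi_S(A)/\Lambda_M$.

Let $\mathcal E$ be any event determined by the population and training, of probability at least $1-2m^{-2}$. Put $\bar t_e=\mathbb E[t_e\mathbf 1_{\mathcal E}]$. For $m\ge16$,
$$
\sum_{e\in\partial A}\bar t_e\ \ge\ \pi(A)-2m^{-2}\ \ge\ \pi(A)/2\ \ge\ \phi_S(A)/\Lambda_M.\tag{12}
$$

**Step 3: Theorem 3.** Let $\mathcal E$ be the event that $rt_e\le c_e$ for all $e$. Then $\bar t_e\le c_e/r$, and (12) gives (5). This shows that statement 1 implies statement 2. The reverse implication is Theorem 1. ∎

**Proof of Corollary 1.** For the upper bound, take capacities attaining $L(\theta)$. Every cut has positive capacity, so their support is a connected spanning subgraph. Apply Theorem 1 to it and sum $t_e$ over the edges.

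For the lower bound, let $\mathcal E=\{\sum_et_e\le L\}$. By (12), the vector $\Lambda_M\bar t$ is feasible in the definition of $L(\theta_M)$. Its sum is at most $\Lambda_ML$. ∎

**Proof of Proposition 1.** Use the coupling of Appendix B.2, Step 1. Now $H$ lies in the closed neighborhood of $C$, and $C$ is independent of the route under $\mathsf x'$. The first $k$ vertices of that route therefore meet $H$ with probability at most $k(b+1)/m$. For $k=\lfloor m/(4b+4)\rfloor$, this gives $\Pr(\tau\ge k)\ge3/4-1/4$. The real route makes at least $\tau$ hops. ∎

### B.4 Structural examples

For lower bounds on $\Phi(\theta)$ we take $S=V$, so that $\phi_S(A)\le2(|A|/m)^{1-\alpha}$. For upper bounds we exhibit a cut for each $S$.

**Expanders and complete graphs.** Here $c(\partial A)=\Omega(|A|)$ and $\Omega(m|A|)$, respectively, for $|A|\le m/2$. This gives $\Phi=\Omega(m^{1-\alpha})$ and $\Omega(m^{2-\alpha})$. A single client of $S$ gives the matching cut.

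**Grids, paths and cycles.** The edge-isoperimetric inequality gives $c(\partial A)=\Omega(|A|^{1-1/k})$, with $k=1$ for paths and cycles. The cut ratio is thus $\Omega(m^{1-\alpha}|A|^{\alpha-1/k})$. This bound is smallest at $|A|=1$ or at $|A|\approx m/2$. A single client of $S$ and a half-grid give the matching cuts.

**Regional networks.** Suppose $A$ contains $k_1$ cliques and splits $k_2$ others, with $|A|\le m/2$. Each split clique contains a cut edge. By expansion, $\Omega(k_1)$ gateway edges leave the contained cliques, and at most $O(k_2)$ of them end in split cliques. Hence $c(\partial A)=\Omega(k_1+k_2)$.

Since $|A|/m\le(k_1+k_2)/n$, we get $\Phi=\Omega(n^{1-\alpha})$. Conversely, some clique contains at least $\theta m/n$ clients of $S$ and has boundary $O(1)$. Thus $\Phi(\theta)=O((n/\theta)^{1-\alpha})$.
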